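# FAST SOLUTION OF DIAGONAL PLUS LOW-RANK M-MATRIX RICCATI EQUATIONS THROUGH A REDUCED EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algebraic Riccati equation $XCX-XE-AX+B=0$ when its $n\times n$ coefficients form an M-matrix $\Lambda-UV^T$, where $\Lambda$ is diagonal and $U,V$ are positive with $r$ columns. Bini, Meini and Poloni showed that a step of Cyclic Reduction (CR) or of the structured doubling algorithm (SDA) then costs $O(rn^2)$ arithmetic operations (ops). We construct an M-matrix Riccati equation of order $O(r\log(2\kappa)\log(1/\varepsilon))$, where $\kappa$ is the condition number of $\Lambda$. For a suitable value of their parameter, it reproduces all the iterates of both algorithms, up to an explicit diagonal term and an error $\varepsilon$ in a weighted spectral norm. The error bound is independent of $n$, of the step, and of the distance from the critical case. For $r=1$ the order is optimal in the worst case. As a consequence, the Cauchy-like generators of the minimal solution are computed with entrywise relative error $\varepsilon$ in a total of $O(r^2n\log^2p+r^3p^7)$ ops, where $p=O(\log(\beta/\varepsilon))$ and $\beta$ measures the range of the data. Given a triplet representation of the M-matrix, a cancellation-free variant of cost $O(r^2np+r^3p^7)$ satisfies a rounding error bound that remains valid in critical and nearly critical cases.

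**Key words.** Nonsymmetric algebraic Riccati equation, cyclic reduction, doubling algorithm, M-matrix, uniformization, fast algorithm.

**AMS subject classifications.** 15A24, 65F45, 65Y20

## 1. Introduction.

A model of neutron transport [16] leads to the nonsymmetric algebraic Riccati equation

$$XCX-XE-AX+B=0,\tag{1.1}$$

whose coefficients have the form

$$\mathcal M=\begin{bmatrix}E&-C\\-B&A\end{bmatrix}=\Lambda-UV^T,\qquad \Lambda=\begin{bmatrix}D&0\\0&\Delta\end{bmatrix},\quad U=\begin{bmatrix}\tilde q\\ \tilde e\end{bmatrix},\quad V=\begin{bmatrix}e\\ q\end{bmatrix}.\tag{1.2}$$

Throughout the paper, $D=\operatorname{diag}(d_i)$ and $\Delta=\operatorname{diag}(\delta_i)$ are $n\times n$, the matrices $e,q,\tilde e,\tilde q\in\mathbb R^{n\times r}$ are positive, and $\mathcal M$ is a possibly singular M-matrix. In the transport problem $r=1$ and

$$e_i=\tilde e_i=1,\quad q_i=\tilde q_i=\frac{c_i}{2\omega_i},\quad \delta_i=\frac1{c\omega_i(1+\alpha)},\quad d_i=\frac1{c\omega_i(1-\alpha)},\tag{1.3}$$

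with $0<c\le1$, $0\le\alpha<1$, nodes $1>\omega_1>\dots>\omega_n>0$, and positive weights $c_i$ of sum one.

From now on $X$ denotes the minimal nonnegative solution [6, 12]. Equation (1.1) can be rewritten as

$$\Delta X+XD=YY'^T,\qquad Y=\tilde e+X\tilde q,\quad Y'=e+X^Tq.\tag{1.4}$$

Thus the $n\times r$ *generators* $Y,Y'$ give any entry of $X$ in $O(r)$ ops.

Bini, Meini and Poloni [8] proved that the iterates of CR and SDA for (1.2) have displacement rank $O(r)$, and deduced implementations with $O(rn^2)$ ops per step. They observed a severe loss of accuracy near the critical case $c=1$, $\alpha=0$, and left its removal as an open problem. For (1.3), the structured Newton method [7] and the secular equation method [18] also have a cost quadratic in $n$.

Later methods have a cost per step that is linear in $n$. In the large-scale doubling algorithms [13, 17], however, the cost of step $k$ contains a factor $2^k$, and the cancellation-free decoupled algorithm [14] uses kernels of order $2^kr$. In the critical case, where $2^k$ must be of order $1/\varepsilon$, these costs are polynomial in $1/\varepsilon$. Methods of ADI type [5, 20] build explicit low-rank factors of $X$. Good factors exist because of (1.4), see [4], but writing them down costs $n$ times their rank.

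In this paper we show that the iteration need not involve the size $n$ at all. For every integer $p\ge9$ we construct an irreducible M-matrix of order at most $4rp(2+\log_2\kappa)$, where $\kappa$ is the condition number of $\Lambda$, and two nonnegative matrices $L,R$. With the parameter chosen as in Section 2.2, every SDA iterate of (1.1) equals

$$\text{an explicit diagonal matrix}\;+\;L\,(\text{the same iterate of the small equation})\,R$$

up to an error $2^{8-p}$ in a weighted spectral norm (Theorem 3.4). The blocks that determine the CR iterates have the same structure. The bound contains no condition number, although in the critical case a generic perturbation of size $\varepsilon$ moves the solution by about $\sqrt\varepsilon$. For $r=1$ the order of the small equation cannot be improved, in the worst case, by more than a constant factor (Theorem 3.5).

This gives an algorithm for the generators with a bound on its *total* cost, critical case included (Theorem 4.2). Consider (1.3) with $\omega_n$, $\min c_i$ and $c(1-\alpha)$ bounded below by a fixed power of $1/n$. Entrywise relative error $\varepsilon$ is then reached in

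$$O\big(n(\log\log(n/\varepsilon))^2+\log^7(n/\varepsilon)\big)\ \text{ops}.$$

We also bound the rounding errors of a cancellation-free variant, uniformly in the distance from the critical case (Theorem 5.1). This gives a theoretical answer to the stability problem raised in [8].

Several ingredients are known. The construction combines Jensen's uniformization [15] with a dyadic grouping like that of the fast multipole method [11]. The common description of CR and SDA comes from [9, 19], and formula (3.4) is related to the decoupled form of [14]. Measuring the perturbation of a contraction $P$ against $I-P^TP$ and $I-PP^T$ is the idea behind the singular value approximation of [1]. The rounding analysis follows the strategy of Nguyen and Poloni [19].

Section 2 collects the tools. Section 3 constructs the reduced equation and proves the structure theorem. Section 4 presents the algorithm, Section 5 deals with rounding errors, and Section 6 draws conclusions.

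## 2. Preliminary tools.

Inequalities $\le$ between matrices are entrywise, $\preceq$ is the semidefinite order, $\|\cdot\|$ is the spectral norm, and $\mathbf 1$ is the vector of ones. We write $J=\operatorname{diag}(I,-I)$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{2n})$. The rows of $U,V$ are $U_i,V_i$.

### 2.1. Critical equations and a weighted norm.

Let $c_*$ be the Perron root of the positive matrix $K=V^T\Lambda^{-1}U$, which is also that of $\Lambda^{-1}UV^T$. Since $\mathcal M$ is an M-matrix, $c_*\le1$, with equality exactly when $\mathcal M$ is singular. For (1.3) one has $K=c$.

The matrix $\mathcal M_0=\Lambda-c_*^{-1}UV^T\le\mathcal M$ is a singular irreducible M-matrix. Let $u^T$ and $v=(v_1;v_2)$ be positive left and right null vectors of $\mathcal M_0$. If $c_*=1$, the equation is transient, positive recurrent or *critical* according as $u^TJv$ is positive, negative or zero.

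Let $\Omega=\operatorname{diag}(\Omega_1,\Omega_2)$ be the diagonal matrix $\operatorname{diag}(u)^{1/2}\operatorname{diag}(v)^{-1/2}$, and set

$$\|S\|_\Omega=\|\Omega S\Omega^{-1}\|,\qquad Q=\Omega\Lambda^{-1/2}UV^T\Lambda^{-1/2}\Omega^{-1}.$$

For (1.3), $\Omega$ is the usual scaling by $\sqrt{q_i}$ that makes $\mathcal M$ symmetric [13]. The vector with entries $\sqrt{\lambda_iu_iv_i}$ is a Perron vector of both $Q$ and $Q^T$, so

$$\|Q\|=c_*\le1.\tag{2.1}$$

The range of the data is measured by

$$\kappa=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad \beta=\frac{\lambda_{\max}}{\mu},\qquad \mu=\min_{i,j}U_{ij}\cdot\min_{i,j}V_{ij}.$$

For (1.3), $\beta\le4/(c(1-\alpha)\omega_n\min c_i^2)$, which stays bounded near the critical case.

All entries of $UV^T$ are at least $\mu$. Hence $\lambda_i\ge\mu$ and $c_*\ge2n/\beta$, so that $\kappa\le\beta$ and $2n\le\beta$. From $\Lambda v\ge UV^Tv$ we see that the ratio of any two entries of $v$ is at most $\beta$, and the same holds for $u$. Together with (1.4), this gives

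$$|S_{ij}|\le\beta\|S\|_\Omega\quad\text{for every matrix }S,\qquad X_{ij}\ge\frac1{2\beta}.\tag{2.2}$$

### 2.2. Cyclic reduction and doubling.

Let $\gamma$ be the least power of $2$ exceeding $\lambda_{\max}$, and let $t=1/\gamma$. These values are admissible for the algorithms of [8], and we keep them fixed. This subsection and the next apply to any irreducible M-matrix $\mathcal M$ with diagonal entries at most $\gamma$, even if its diagonal blocks have different sizes.

CR starts from

$$A_{-1}=\begin{bmatrix}I-tE&0\\tB&0\end{bmatrix},\quad \widehat A=A_0=\begin{bmatrix}-I&tC\\0&-I-tA\end{bmatrix},\quad A_1=\begin{bmatrix}0&0\\0&I\end{bmatrix}.$$

It generates $A_j^{(k)},\widehat A^{(k)}$ by repeating the simultaneous updates

$$A_{\pm1}\leftarrow-A_{\pm1}A_0^{-1}A_{\pm1},\quad A_0\leftarrow A_0-A_{-1}A_0^{-1}A_1-A_1A_0^{-1}A_{-1},\quad \widehat A\leftarrow\widehat A-A_1A_0^{-1}A_{-1}.$$

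SDA starts from $\begin{bmatrix}E_0&G_0\\H_0&F_0\end{bmatrix}=(\gamma I+\mathcal M)^{-1}(\gamma I-\mathcal M)$ and sets

$$\begin{bmatrix}E_{k+1}&G_{k+1}\\H_{k+1}&F_{k+1}\end{bmatrix}=I-\mathcal A+\mathcal E\mathcal A^{-1}\mathcal E,\qquad \mathcal A=\begin{bmatrix}I&-G_k\\-H_k&I\end{bmatrix},\quad\mathcal E=\begin{bmatrix}E_k&0\\0&F_k\end{bmatrix}.\tag{2.3}$$

In [8] the signs of $E_0,F_0$ are reversed, which does not affect the later iterates. For every irreducible M-matrix, $H_k$ converges to the minimal nonnegative solution [6].

### 2.3. A two-point problem.

Let $(\sigma,\tau)$ be one of $(t,t)$, $(0,t)$, $(t,0)$, and let $h=\sigma+\tau$. For vectors $y_\ell=(a_\ell;b_\ell)$ consider

$$J(y_\ell-y_{\ell-1})+\mathcal M(\sigma y_\ell+\tau y_{\ell-1})=0,\qquad \ell=1,\dots,N.\tag{2.4}$$

We call $x=(a_0;b_N)$ the *input* and $x'=(a_N;b_0)$ the *output*. If (2.4) has a unique solution for every input, we write

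$$x'=S_Nx,\qquad S_N=\begin{bmatrix}E(N)&G(N)\\H(N)&F(N)\end{bmatrix},\qquad S_0=I.$$

**LEMMA 2.1.** *Suppose that (2.4) is uniquely solvable for all $N$.*

1. *If $(\sigma,\tau)=(t,t)$, the $k$th iterate of SDA is $S_{2^k}$.*
2. *If $(\sigma,\tau)=(0,t)$ and $N=2^k-1$, the iterates of CR are*
$$\begin{aligned}A_{-1}^{(k)}&=A_{-1}\begin{bmatrix}E(N)&0\\0&0\end{bmatrix},& A_1^{(k)}&=\begin{bmatrix}0&0\\0&F(N)\end{bmatrix},\\ \widehat A^{(k)}&=A_0+\begin{bmatrix}0&0\\H(N)&0\end{bmatrix},& A_0^{(k)}&=\widehat A^{(k)}+A_{-1}\begin{bmatrix}0&G(N)\\0&0\end{bmatrix}.\end{aligned}\tag{2.5}$$
3. *$S_N\ge0$, and every sequence that makes the left-hand sides of (2.4) nonnegative satisfies $x'\ge S_Nx$.*

*Proof.* 1. For $N=1$, (2.4) reads $x'-x+t\mathcal M(x'+x)=0$, which gives the initial matrix. Split a problem of length $2N$ into two halves, and form $\mathcal A,\mathcal E$ from $S_N$. Then $\mathcal Ay_N=\mathcal Ex$ and $x'=(I-\mathcal A)x+\mathcal Ey_N$. By unique solvability $\mathcal A$ is nonsingular, and (2.3) follows.

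2. With $w_\ell=(a_\ell;b_{\ell-1})$, (2.4) reads $A_{-1}w_{\ell-1}+A_0w_\ell+A_1w_{\ell+1}=0$. The first $k$ steps of CR eliminate all $w_\ell$ with $2^k\nmid\ell$ from these rows, $\ell\ge1$, and from the boundary row $A_0w_0+A_1w_1$, whose first coefficient becomes $\widehat A^{(k)}$. By the definition of $S_N$, the elimination consists in substituting
$$A_1w_1=\begin{bmatrix}0\\H(N)a_0+F(N)b_N\end{bmatrix},\qquad A_{-1}w_N=A_{-1}\begin{bmatrix}E(N)a_0+G(N)b_N\\0\end{bmatrix}$$
and their translates by multiples of $2^k$. This gives (2.5). The pivot $A_0^{(k)}$ is nonsingular, being a Schur complement in the problem of length $2N+1$.

3. Equation (2.4) can be written as
$$\big(I+\mathcal M\operatorname{diag}(\sigma I,\tau I)\big)\begin{bmatrix}a_\ell\\b_{\ell-1}\end{bmatrix}-\big(I-\mathcal M\operatorname{diag}(\tau I,\sigma I)\big)\begin{bmatrix}a_{\ell-1}\\b_\ell\end{bmatrix}=0.$$
The first matrix is a Z-matrix and the second is nonnegative. So the system has a nonsingular Z-matrix, and the input enters its right-hand side with nonnegative coefficients. Take $v>0$ with $\mathcal Mv\ge0$. The system matrix maps $(v;\dots;v)$ to a nonnegative vector. Hence it is an M-matrix and its inverse is nonnegative. □

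## 3. Structure analysis of CR and SDA.

### 3.1. Block structure.

Fix $N\ge1$ and put $\bar y_\ell=(\sigma y_\ell+\tau y_{\ell-1})/h$. Each row of (2.4) is a scalar equation

$$\pm(y_\ell-y_{\ell-1})=h\lambda(f_\ell-\bar y_\ell),\qquad \ell=1,\dots,N,\tag{3.1}$$

with the sign given by $J$. For the sign $+$, let $\Gamma$ be the $N\times N$ lower triangular matrix with $\sigma$ on the diagonal and $h$ everywhere below it. For the sign $-$, let $\Gamma$ be upper triangular with $\tau$ on the diagonal and $h$ everywhere above it. Define

$$T_\lambda=(I+\lambda\Gamma)^{-1},\quad P_\lambda=I-T_\lambda=\lambda\Gamma T_\lambda,\quad \Theta_\lambda=I+\lambda(\Gamma+\Gamma^T),\quad z_\lambda=\sqrt{h\lambda}\,\mathbf 1.$$

Summing (3.1) from the input end gives $\bar y=x\mathbf 1+\lambda\Gamma(f-\bar y)$ and $x'=x+h\lambda\mathbf 1^T(f-\bar y)$. Therefore

$$\bar y=xT_\lambda\mathbf 1+P_\lambda f,\qquad x'=\phi_\lambda x+h\lambda\mathbf 1^TT_\lambda f.\tag{3.2}$$

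Taking $f=0$ shows that $\phi_\lambda=\big(\frac{1-\tau\lambda}{1+\sigma\lambda}\big)^N$ for the sign $+$. For the sign $-$, $\sigma$ and $\tau$ are exchanged.

Direct multiplication and the identity $\Gamma+\Gamma^T=h\mathbf 1\mathbf 1^T\pm(\sigma-\tau)I$ give

$$I-P_\lambda^TP_\lambda=T_\lambda^T\Theta_\lambda T_\lambda,\qquad I-P_\lambda P_\lambda^T=T_\lambda\Theta_\lambda T_\lambda^T,\qquad \Theta_\lambda\succeq(1-t\lambda)I+z_\lambda z_\lambda^T.\tag{3.3}$$

In particular $\|P_\lambda\|\le1$ for $0<\lambda\le\gamma$, with strict inequality if $\lambda<\gamma$.

Write $T_i,P_i,\Theta_i,z_i,\phi_i$ for these objects when $\lambda=\lambda_i$ and the sign is $J_{ii}$. Let $\mathcal T,\mathcal P,\Theta,Z,\Phi_N$ be the block diagonal matrices that they form for $i=1,\dots,2n$. Let $\mathcal Q=Q\otimes I_N$.

**LEMMA 3.1.** *For the matrix (1.2), problem (2.4) is uniquely solvable, and*

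$$\Omega(S_N-\Phi_N)\Omega^{-1}=Z^T\mathcal GZ,\qquad \mathcal G=\mathcal T\mathcal Q(I-\mathcal P\mathcal Q)^{-1}\mathcal T.\tag{3.4}$$

*Moreover, $\|\Theta^{1/2}\mathcal G\Theta^{1/2}\|\le2$.*

*Proof.* Collect the $N$ values of the $i$th component in vectors $\bar y_i,f_i\in\mathbb R^N$. Then (2.4) amounts to (3.2) for every $i$, together with $f=(\Lambda^{-1}UV^T\otimes I)\bar y$. Multiply $x_i,x_i'$ by $\Omega_{ii}$, and $\bar y_i,f_i$ by $\Omega_{ii}\sqrt{h\lambda_i}$. In the scaled variables,

$$\bar y=\mathcal TZx+\mathcal Pf,\qquad f=\mathcal Q\bar y,\qquad x'=\Phi_Nx+Z^T\mathcal Tf.\tag{3.5}$$

By (2.1), $\|\mathcal P\mathcal Q\|<1$. This proves unique solvability and (3.4).

Let $\mathcal D=(I-\mathcal P^T\mathcal P)^{1/2}$ and $\mathcal D_*=(I-\mathcal P\mathcal P^T)^{1/2}$. By (3.3), $\Theta^{1/2}\mathcal T=O_1\mathcal D$ and $\mathcal T\Theta^{1/2}=\mathcal D_*O_2$ with $O_1,O_2$ orthogonal. So it suffices to bound $\mathcal D\mathcal Q(I-\mathcal P\mathcal Q)^{-1}\mathcal D_*$.

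Given $w$, let $y=(I-\mathcal P\mathcal Q)^{-1}\mathcal D_*w$ and $f=\mathcal Qy$, so that $y=\mathcal Pf+\mathcal D_*w$. The classical relation $\mathcal D_*\mathcal P=\mathcal P\mathcal D$ gives

$$\|f\|^2\le\|y\|^2=\|f\|^2+\|w\|^2-\|\mathcal Df-\mathcal P^Tw\|^2 .$$

Hence $\|\mathcal Df\|\le2\|w\|$. □

In the critical case $(I-\mathcal P\mathcal Q)^{-1}$ need not stay bounded as $N$ grows. The lemma says that it is bounded once it carries a factor $\mathcal T$ on each side. We therefore look for an approximation of $P_i$ whose error is divisible by $T_i^2$.

### 3.2. The reduced equation.

Let $\theta_i$ be the least power of $2$ exceeding $\lambda_i$, and let $\rho_i=1-\lambda_i/\theta_i\in(0,\frac12]$. A *group* $g$ is a maximal set of indices with the same sign $J_{ii}$ and the same value $\theta_i=\theta_g$. The number $\nu$ of groups is at most $2(2+\log_2\kappa)$.

Fix an integer $p\ge9$, and define the nonnegative numbers

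$$\pi_j(\rho)=(1-\rho)\rho^{j-1}\quad(1\le j\le p-2),\qquad \pi_{p-1}(\rho)=\rho^{p-2}\frac{1-2\rho}{1-\rho},\qquad \pi_p(\rho)=\frac{\rho^{p-1}}{1-\rho}.$$

They form a geometric distribution whose tail has been moved to two points, keeping its mass and its mean.

**LEMMA 3.2.** *Let $\theta=\theta_i$, $\rho=\rho_i$ and $\pi_j=\pi_j(\rho)$. Then $\sum_j\pi_j=1$ and $\sum_jj\pi_j=\theta/\lambda_i$. Moreover, with $P_\theta,T_\theta$ taken for the sign $J_{ii}$,*

$$\sum_j\pi_jP_\theta^{\,j}=(I-\Psi_i)P_i,\qquad \sum_j\pi_jP_\theta^{\,j-1}T_\theta=(1-\rho)(I-\Psi_i)T_i,\tag{3.6}$$

*where $\Psi_i=\Xi_iT_i^2$, the matrix $\Xi_i$ commutes with $T_i$, and $\|\Xi_i\|\le9\rho^p$.*

*Proof.* Put $b(\xi)=\rho(1-\xi)/(1-\rho)$ and

$$a(\xi)=\frac{(1-\rho)\xi}{1-\rho\xi}=\frac{\xi}{1+b(\xi)}.$$

The first $p-2$ terms of $\sum_j\pi_j\xi^j$ add up to $a\,(1-(\rho\xi)^{p-2})$. The last two add up to $(\rho\xi)^{p-2}\xi(1-b)=(\rho\xi)^{p-2}a\,(1-b^2)$. Thus

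$$\sum_j\pi_j\xi^j=\frac{(1-\rho)\xi}{1-\rho\xi}\Big(1-\frac{\rho^p\xi^{p-2}(1-\xi)^2}{(1-\rho)^2}\Big).\tag{3.7}$$

The value and the derivative at $\xi=1$ give the two sums.

From $I+\lambda_i\Gamma=(1-\rho)(I+\theta\Gamma)+\rho I$ we get $T_\theta=(I-\rho P_\theta)T_i$, and hence $P_i=(1-\rho)P_\theta(I-\rho P_\theta)^{-1}$. Substitute $P_\theta$ for $\xi$ in (3.7), and also in (3.7) divided by $\xi$. This gives (3.6) with

$$\Xi_i=\rho^p(1-\rho)^{-2}P_\theta^{\,p-2}(I-\rho P_\theta)^2.$$

The bound follows from $\|P_\theta\|\le1$ and $(1+\rho)/(1-\rho)\le3$. □

For each group define the $r\times r$ matrices

$$W_{g,j}=\sum_{i\in g}\frac{\pi_j(\rho_i)}{\lambda_i}V_i^TU_i,\qquad j=1,\dots,p.\tag{3.8}$$

The reduced space has dimension $m=2rp\nu$. Its vectors $y$ have components $\zeta_{g,j},\chi_{g,j}\in\mathbb R^r$ for $j=1,\dots,p$. The groups of sign $+$ form the first block and the others the second. Given $y$, put

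$$\varphi=\sum_g\Big(\chi_{g,1}+\frac12\sum_jW_{g,j}\zeta_{g,j}\Big),\qquad \zeta_{g,0}=\varphi,\qquad\chi_{g,p+1}=0.\tag{3.9}$$

The *reduced matrix* $\check{\mathcal M}$ maps $y$ to the vector whose $\zeta_{g,j}$ and $\chi_{g,j}$ components are, respectively,

$$\theta_g(\zeta_{g,j}-\zeta_{g,j-1}),\qquad \theta_g\big(\chi_{g,j}-\chi_{g,j+1}-\tfrac12W_{g,j}\varphi\big).\tag{3.10}$$

Objects associated with $\check{\mathcal M}$ carry the same accent.

Finally, define the nonnegative matrices $L=\operatorname{diag}(L_1,L_2)\in\mathbb R^{2n\times m}$ and $R=\operatorname{diag}(R_1,R_2)\in\mathbb R^{m\times2n}$ by

$$(Ly)_i=\frac{U_i}{\lambda_i}\sum_j\pi_j(\rho_i)\zeta_{g,j}\quad(i\in g),\qquad\quad Rx:\ \ \zeta_{g,j}=0,\ \ \chi_{g,j}=\sum_{i\in g}\frac{\pi_j(\rho_i)}{1-\rho_i}V_i^Tx_i.\tag{3.11}$$

**THEOREM 3.3.** *The matrix $\check{\mathcal M}$ is an irreducible M-matrix with diagonal entries at most $\gamma$. Its Riccati equation is nonsingular, transient, positive recurrent or critical exactly when (1.1) is.*

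*Proof.* Write $\check{\mathcal M}=\check\Lambda-\check U\check V^T$, where $\check V^Ty=\varphi$ and $\check\Lambda$ is obtained by setting $\varphi=0$ in (3.10). Since $\check U,\check V\ge0$, this is a Z-matrix with diagonal entries at most $\gamma$.

Consider its graph, and note that $W_{g,p}>0$. Every row leads along its chain to a row that involves a component of $\varphi$. That component involves a component of $\chi_{g,1}$, which leads to a row of $\chi_{g,p}$, which involves all of $\varphi$. In turn $\varphi$ involves all of $\chi_{g,1}$ and $\zeta_{g,p}$ for every $g$, and these lead to all the unknowns. So $\check{\mathcal M}$ is irreducible.

Solving along the chains gives

$$\check V^T(\check\Lambda+s\check J)^{-1}\check U=\sum_{g,j}W_{g,j}\Big(\frac{\theta_g}{\theta_g\pm s}\Big)^j,$$

with the sign of the group. By the two sums in Lemma 3.2, the value and the derivative at $s=0$ yield

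$$\check V^T\check\Lambda^{-1}\check U=K,\qquad \check V^T\check\Lambda^{-1}\check J\check\Lambda^{-1}\check U=V^T\Lambda^{-1}J\Lambda^{-1}U.\tag{3.12}$$

For any positive $a\in\mathbb R^r$, the vector $\check v=\check\Lambda^{-1}\check Ua$ has components $\zeta_{g,j}=a$ and $\chi_{g,j}=\frac12\sum_{l\ge j}W_{g,l}a$. Therefore

$$\check v>0,\qquad\check{\mathcal M}\check v=\check U(I-K)a.\tag{3.13}$$

Let $a$ and $b^T$ be the right and left Perron vectors of $K$. Then (3.13) shows that $\check{\mathcal M}$ is an M-matrix, singular exactly when $c_*=1$. In that case its null vectors are $\check\Lambda^{-1}\check Ua$ and $b^T\check V^T\check\Lambda^{-1}$, while those of $\mathcal M$ are $\Lambda^{-1}Ua$ and $b^TV^T\Lambda^{-1}$. By (3.12), $\check u^T\check J\check v=u^TJv$. □

### 3.3. Rank structure.

We can now prove the main result.

**THEOREM 3.4.** *Let $\mathcal M$ be as in (1.2), let $p\ge9$, and let $\check{\mathcal M}$ be the reduced matrix, of order $m\le4rp(2+\log_2\kappa)$. For each of the three pairs $(\sigma,\tau)$ and every $N\ge1$, problem (2.4) for $\check{\mathcal M}$ is uniquely solvable, and*

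$$\big\|S_N-\Phi_N-L\check S_NR\big\|_\Omega\le2^{8-p}.\tag{3.14}$$

*The minimal solutions of the two equations satisfy $\|\Omega_2(X-L_2\check XR_1)\Omega_1^{-1}\|\le2^{8-p}$.*

*Proof.* Consider a solution of the reduced problem with input $Rx$, and denote the $\chi$ components of this input by $\chi^{\rm in}_{g,j}$. Each row has the form (3.1) with $\lambda=\theta=\theta_g$. Regard $\bar\varphi,\bar\zeta_{g,j},\bar\chi_{g,j}$ as elements of $\mathbb R^r\otimes\mathbb R^N$. Applying (3.2) along the two chains gives

$$\bar\zeta_{g,j}=(I\otimes P_\theta^{\,j})\bar\varphi,\qquad \bar\chi_{g,1}=\sum_j\Big(\chi^{\rm in}_{g,j}\otimes P_\theta^{\,j-1}T_\theta\mathbf 1+\tfrac12(W_{g,j}\otimes P_\theta^{\,j})\bar\varphi\Big).$$

The $\zeta_{g,j}$ component of the output $\check x'$ is $h\theta\,(I\otimes\mathbf 1^TT_\theta P_\theta^{\,j-1})\bar\varphi$.

Put $f_i=\lambda_i^{-1}(U_i\otimes I)\bar\varphi$. Inserting these expressions in (3.9) and (3.11), and using (3.6) and (3.8), we obtain

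$$\bar\varphi=\sum_iV_i^T\otimes\hat y_i,\qquad \hat y_i:=(I-\Psi_i)(x_iT_i\mathbf 1+P_if_i),\qquad (L\check x')_i=h\lambda_i\mathbf 1^T(I-\Psi_i)T_if_i.$$

Let $\Psi$ and $\Xi$ be block diagonal with blocks $\Psi_i$ and $\Xi_i$. After the scaling used for (3.5), these relations become

$$\hat y=(I-\Psi)(\mathcal TZx+\mathcal Pf),\qquad f=\mathcal Q\hat y,\qquad \Omega L\check x'=Z^T(I-\Psi)\mathcal Tf.\tag{3.15}$$

Set $\eta=26\cdot2^{-p}$ and

$$\mathcal G_0=\Theta^{1/2}\mathcal G\Theta^{1/2},\qquad \Xi_*=\Theta^{-1/2}\mathcal P\Xi\,\Theta^{-1/2},$$

$$Z_0=\Theta^{-1/2}Z,\qquad Z_1=\Theta^{-1/2}\Psi^TZ,\qquad Z_2=\Theta^{-1/2}\Psi Z.$$

Lemma 3.1 gives $\|\mathcal G_0\|\le2$. The other four matrices are block diagonal and can be bounded block by block. Since $\theta_i\le\gamma$, we have $1-t\lambda_i\ge\rho_i$, so $\Theta_i\succeq\rho_iI+z_iz_i^T$. By (3.3) we also have $\|T_iz_i\|\le1$, $\|T_i^Tz_i\|\le1$ and $\|T_i\|\le2$. Therefore

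$$\|Z_0\|\le1,\qquad \|\Xi_*\|\le\max_i9\rho_i^{p-1}\le\eta,\qquad \|Z_1\|,\|Z_2\|\le\max_i18\rho_i^{p-1/2}\le\eta .$$

Because $\Psi\mathcal P=\mathcal T\mathcal P\Xi\mathcal T$, we have the factorization

$$I-(I-\Psi)\mathcal P\mathcal Q=\mathcal T\Theta^{1/2}(I+\Xi_*\mathcal G_0)\Theta^{-1/2}\mathcal T^{-1}(I-\mathcal P\mathcal Q).$$

This matrix is nonsingular since $2\eta<1$. For zero input, (3.15) then forces $\hat y=0$. Hence $\bar\varphi=0$ and all the chains vanish. The reduced problem is a square linear system, so it is uniquely solvable.

Solving (3.15) by means of the factorization gives

$$\Omega L\check S_NR\,\Omega^{-1}=(Z_0-Z_1)^T\mathcal G_1(Z_0-Z_2),\qquad \mathcal G_1=\mathcal G_0(I+\Xi_*\mathcal G_0)^{-1}.$$

By (3.4), $\Omega(S_N-\Phi_N)\Omega^{-1}=Z_0^T\mathcal G_0Z_0$. Moreover, $\|\mathcal G_1\|\le2/(1-2\eta)$ and $\|\mathcal G_1-\mathcal G_0\|\le4\eta/(1-2\eta)$. Since $\eta\le26/512$, the left-hand side of (3.14) is at most

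$$\frac{4\eta+2(2\eta+\eta^2)}{1-2\eta}\le9.1\,\eta<2^{8-p}.$$

For the last assertion, take the $(2,1)$ block with $\sigma=\tau=t$ and $N=2^k\to\infty$. By Theorem 3.3, SDA converges for both equations. □

By Lemma 2.1, (3.14) describes every iterate of SDA. For CR, insert the blocks of $\Phi_N+L\check S_NR$ in (2.5). The matrix $I-t\mathcal M$ is nonnegative and satisfies $(I-t\mathcal M)v\le v$ and $u^T(I-t\mathcal M)\le u^T$. The Schur test thus gives $\|A_{-1}\|_\Omega\le\|I-t\mathcal M\|_\Omega\le1$. Hence all four CR matrices are reproduced with error at most $2^{9-p}$, for every $k$.

One step of either algorithm joins two copies of $\check S_N$, together with one copy of $\check S_1$ in the case of CR. It costs $O(m^3)$ ops and involves no vector of length $n$.

### 3.4. Optimality of the order.

The matrix $L_2\check XR_1$ has rank at most $m$. The next result therefore shows that, for $r=1$, the product $\log\kappa\,\log(1/\varepsilon)$ cannot be avoided.

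**THEOREM 3.5.** *Let $s\ge1$, and let $\varepsilon>0$ be sufficiently small in terms of $s$. There is an equation (1.3) with $\kappa\le2^s$ such that $\|\Omega_2(X-\widetilde X)\Omega_1^{-1}\|\le\varepsilon$ implies $\operatorname{rank}\widetilde X\ge\lfloor s\ln(1/\varepsilon)/30\rfloor$.*

*Proof.* Let $n=\lfloor s\ln(1/\varepsilon)/30\rfloor$ and $a=(s\ln2)/n$. Take $c=1$, $\alpha=0$, $c_i=1/n$ and $\omega_i=\exp(-ia)$. By (1.4),

$$\Omega_2X\Omega_1^{-1}=\frac1{4n}\operatorname{diag}(Y)\,\mathcal C\operatorname{diag}(Y'),\qquad \mathcal C_{ij}=\frac{2\sqrt{\delta_i\delta_j}}{\delta_i+\delta_j},\qquad Y,Y'\ge\mathbf 1.$$

The matrix $\mathcal C$ is positive definite, and Cauchy's determinant formula gives

$$(\mathcal C^{-1})_{ii}=\prod_{j\ne i}\coth^2\frac{|i-j|a}2\le\exp\Big(\frac4a\int_0^\infty\ln\coth\frac\xi2\,d\xi\Big)=\exp(\pi^2/a)\le\varepsilon^{-1/2}.$$

Thus $\|\mathcal C^{-1}\|\le n\varepsilon^{-1/2}$, and the least singular value of $\Omega_2X\Omega_1^{-1}$ is at least $\sqrt\varepsilon/(4n^2)$. This exceeds $\varepsilon$ when $\varepsilon$ is small, so $\widetilde X$ has rank $n$. □

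## 4. The main algorithm.

To bound the total cost we need a number of steps that does not depend on the distance from the critical case. It comes from a gambler's ruin argument.

**LEMMA 4.1.** *For the matrix (1.2) and all $N\ge1$, we have $0\le X-H(N)\le(8\beta^3/N)X$.*

*Proof.* The iteration

$$2\gamma X_{j+1}=X_jCX_j+X_j(\gamma I-E)+(\gamma I-A)X_j+B,\qquad X_0=0,$$

increases to $X$. Since $\mathcal Mv\ge0$, it preserves the inequality $X_jv_1\le v_2$. Hence $Xv_1\le v_2$, and the Z-matrix $E_X=E-CX$ satisfies $E_Xv_1\ge0$.

It follows that $\Pi=(I+\sigma E_X)^{-1}(I-\tau E_X)$ is nonnegative and $\Pi v_1\le v_1$. By (1.1), the columns of $y_\ell=(I;X)\Pi^\ell$ solve (2.4). Therefore $X=H(N)+F(N)X\Pi^N$, and

$$X-H(N)\ge0,\qquad (X-H(N))v_1\le F(N)v_2.\tag{4.1}$$

Assume first that $u^TJv\ge0$. Let $i_0$ be the position of a largest entry of $v$, and let a superscript $\circ$ denote deletion of this index. The matrix $\mathcal M_0^\circ$ is a nonsingular M-matrix with $\mathcal M_0^\circ v^\circ\ge\mu v^\circ$. Define $w$ by $w_{i_0}=0$ and $\mathcal M_0^\circ w^\circ=-(Jv)^\circ$. Then $|w|\le v/\mu$.

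The vector $\mathcal M_0w+Jv$ vanishes outside position $i_0$, and its product with $u^T$ is $u^TJv\ge0$. So it is nonnegative. The vectors $y_\ell=(h\ell+1/\mu)v+w$ are nonnegative too, and $\mathcal M\ge\mathcal M_0$. For this sequence the left-hand side of (2.4) is therefore at least $h(Jv+\mathcal M_0w)\ge0$. Part 3 of Lemma 2.1 gives

$$2v_2/\mu\ge b_0\ge F(N)b_N\ge hN\,F(N)v_2 .$$

Since $h\ge1/(2\lambda_{\max})$, we get $F(N)v_2\le4\beta v_2/N$. By (4.1), every entry of $X-H(N)$ is at most $4\beta^2/N$, and (2.2) proves the claim.

If $u^TJv<0$, transpose $\mathcal M$ and exchange its two blocks. The new matrix has the form (1.2), with the same $\beta$, with minimal solution $X^T$, and with the opposite sign of $u^TJv$. Reversing the order of the $N$ coordinates turns $\Gamma$ into $\Gamma^T$ and fixes $\mathbf 1$. So (3.4) shows that transposing $\mathcal M$ transposes $S_N$. Exchanging the blocks in (2.4) amounts to replacing $\ell$ by $N-\ell$ and exchanging $\sigma$ with $\tau$. Thus the new problem, with the pair $(\tau,\sigma)$, has $(2,1)$ block $H(N)^T$, and the first case applies. □

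**Algorithm 1** (input: $\Lambda,U,V$ and $0<\varepsilon<1$).

1. Set $p=\lceil\log_2(\beta^2/\varepsilon)\rceil+10$. Let $k$ be the least integer with $2^k-1\ge16\beta^3/\varepsilon$.
2. Form the groups, the matrices (3.8), and $\check{\mathcal M}$.
3. Apply $k$ steps of SDA to $\check{\mathcal M}$ and set $\check H=\check H_k$. Alternatively, apply $k$ steps of CR and let $\check H$ be the $(2,1)$ block of $\widehat A^{(k)}$.
4. Return $\widetilde Y=\tilde e+L_2(\check H(R_1\tilde q))$ and $\widetilde Y'=e+R_1^T(\check H^T(L_2^Tq))$.

We count exact arithmetic operations and comparisons. We use the fact that a $p\times p$ Vandermonde matrix with arbitrary nodes, or its transpose, can be applied to a vector in $O(p\log^2p)$ ops by FFT-based methods [10].

**THEOREM 4.2.** *For every equation (1.1)–(1.2), critical or not, Algorithm 1 returns generators with*

$$|\widetilde Y-Y|\le\varepsilon Y,\qquad|\widetilde Y'-Y'|\le\varepsilon Y'.$$

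*It can be implemented in $O(r^2n\log^2p+r^3p^7)$ ops. Any entry of $X$ is then obtained from (1.4) in $O(r)$ ops, with relative error at most $3\varepsilon$.*

*Proof.* By Lemma 2.1, $\check H=\check H(N)$ with $N\ge2^k-1$. Theorem 3.4 and (2.2) give

$$|L_2\check H(N)R_1-H(N)|\le2\beta^22^{8-p}X\le\tfrac\varepsilon2X\qquad\text{for every }N\ge1.\tag{4.2}$$

Together with Lemma 4.1, this yields $|L_2\check HR_1-X|\le\varepsilon X$. The error bounds follow because all terms in (1.4) are nonnegative.

We turn to the cost. The number $\beta$ is computed in $O(rn)$ ops. Dividing the equation by a scalar, we may assume $\lambda_{\max}=1$. Since $\kappa\le\beta$, each $\theta_i$ is one of $O(p)$ powers of $2$ and is found with $O(\log p)$ comparisons. Also $k,\nu=O(p)$ and $m=O(rp^2)$, so the dense computations cost $O(km^3)=O(r^3p^7)$.

Forming (3.8) and the products with $L_2,R_1$ and their transposes requires, for each group, $O(r^2)$ products of the matrix $(\pi_j(\rho_i))_{i\in g,\,j\le p}$ or its transpose with a vector. Apart from its last two columns, which cost $O(\log p)$ ops per entry, this is a Vandermonde matrix with scaled rows. Split it into blocks of $p$ rows. Each product then costs $O((|g|+p)\log^2p)$ ops, and summing over the groups completes the proof. □

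## 5. Rounding errors in critical and nearly critical cases.

The loss of accuracy reported in [8] is attributed there to cancellation in recovering the diagonals of the iterates. Algorithm 1 has no such step. Since $\check{\mathcal M}$ is an M-matrix, it can be combined with cancellation-free doubling as in [19].

We use binary floating point arithmetic with unit roundoff $\mathbf u$, without overflow or underflow. We make two assumptions on the data.

- The $\lambda_i$ are machine numbers.
- The matrices $U,V$, and two vectors $a>0$ and $(I-K)a\ge0$ in $\mathbb R^r$, are given with entrywise relative errors at most $\mathbf u$.

The two vectors provide a triplet representation of $\mathcal M$, since $\mathcal M\Lambda^{-1}Ua=U(I-K)a$. For (1.3) they are $1$ and $1-c$.

For nonnegative matrices, write $S\approx_\eta S'$ if $\exp(-\eta)S\le S'\le\exp(\eta)S$. Let $\mathcal A$ be a nonsingular M-matrix of order $d$ with $\mathcal A\mathbf 1\ge0$, and let $b\ge0$. The *parameters* of $\mathcal A$ are its row sums and the moduli of its off-diagonal entries. We need two facts due to Alfa, Xue and Ye.

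- **(F1)** If the parameters and $b$ change within $\approx_\eta$, then $\mathcal A$ stays nonsingular and $\mathcal A^{-1}b$ changes within $\approx_{2d\eta}$. Indeed, the determinant and the cofactors are polynomials in the parameters with nonnegative coefficients, of degrees $d$ and $d-1$ [3].
- **(F2)** From the parameters and $b$, the GTH-like algorithm computes $\mathcal A^{-1}b$ with entrywise relative error $O(d^3\mathbf u)$, provided $d^3\mathbf u$ is small [2].

The *cancellation-free variant* of Algorithm 1 is as follows. Evaluate (3.8) and step 4 directly, with pairwise summation. Apply the similarity by $\operatorname{diag}(\check v)$, with $\check v$ from (3.13), and absorb it in $L$ and $R$. Then $\check{\mathcal M}\mathbf 1\ge0$ is known without subtractions. In step 3 run SDA on the row stochastic matrices $\mathcal S_j=[\check S_{2^j},\,s_j]$, where $s_j=\mathbf 1-\check S_{2^j}\mathbf 1$. The formulas are (2.3) together with

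$$\mathcal S_0=(\gamma I+\check{\mathcal M})^{-1}\big[(\gamma I-\check\Lambda)+\check U\check V^T,\ 2\check{\mathcal M}\mathbf 1\big],\qquad s_{j+1}=s_j+\mathcal E\mathcal A^{-1}s_j,\qquad \mathcal A\mathbf 1=\mathcal E\mathbf 1+s_j .$$

Solve all systems by the GTH-like algorithm, and divide each row of the computed $\mathcal S_j$ by its sum. The total cost is $O(r^2np+r^3p^7)$ ops.

**THEOREM 5.1.** *There is an absolute constant $C_0$ with the following property. Under the assumptions above, if $C_0\,k\,m^5\beta^3\,\mathbf u\le\varepsilon$, the cancellation-free variant computes $Y$ and $Y'$ with entrywise relative error at most $2\varepsilon$.*

*Proof.* The only subtractions are $1-\lambda_i/\theta_i$, $1-\rho_i$ and $1-2\rho_i$, which are exact, and $\gamma-\theta_g$, which has exact operands. Since $r$, $p$ and $\log_2n$ are at most $m$, the entries of $L,R$ and the data of the system for $\mathcal S_0$ have relative errors $O(m\mathbf u)$.

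Let $\mathcal F$ be the exact map $\mathcal S_j\mapsto\mathcal S_{j+1}$. Let $\mathcal S_j^c$ be the computed matrix with its rows normalized exactly. It differs from the stored matrix by relative errors $O(m\mathbf u)$. By (F1) and (F2),

$$\mathcal S^c_0\approx_\eta\mathcal S_0,\qquad \mathcal S^c_{j+1}\approx_\eta\mathcal F(\mathcal S^c_j),\qquad\eta=O(m^3\mathbf u).$$

The matrix $\mathcal F^l(\mathcal S)$ results from joining $2^l$ copies of $\mathcal S$. The unknowns at the junctions solve one M-matrix system of order $m(2^l-1)$, whose parameters and right-hand sides are sums of entries of $\mathcal S$. The solution is then multiplied by entries of $\mathcal S$ and added to other such entries. By (F1), $\mathcal F^l$ multiplies the index of $\approx$ by at most $2m2^l$. Summing the contributions of all the steps gives $\mathcal S_j^c\approx_{4m2^j\eta}\mathcal S_j$.

The increment $I_j=\check H_{j+1}-\check H_j\ge0$ is a block of $\mathcal E\mathcal A^{-1}\mathcal E$. By (F1) again, forming it from $\mathcal S_j^c$ changes it within $\approx_{12m^22^j\eta}$. So the block $H_k^c$ of $\mathcal S_k^c$ is the sum $\check H_0+\sum_{j<k}I_j$ with perturbed terms. The index of the perturbation is at most $(k+1)\eta$ for $\check H_0$, and at most $(k+1)\eta+12m^22^j\eta$ for $I_j$.

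We have $2^k\le34\beta^3/\varepsilon$, so these indices are at most $1$ if $C_0$ is large enough. Thus

$$|H_k^c-\check H_k|\le2(k+1)\eta\check H_k+24m^2\eta\sum_{j<k}2^jI_j.$$

By (4.2) and Lemma 4.1,

$$L_2\check H_kR_1\le2X,\qquad 2^jL_2I_jR_1\le(8\beta^3+2^j\varepsilon)X\le42\beta^3X.$$

Since $L_2,R_1\ge0$, it follows that $|L_2(H_k^c-\check H_k)R_1|\le O(km^5\beta^3\mathbf u)X$. Step 4 adds relative errors $O(m\mathbf u)$, and Theorem 4.2 completes the proof. □

In particular, $\log_2(1/\varepsilon)+O(\log(r\beta p))$ bits of precision suffice, however close the equation is to the critical case. By comparison, the bound for dense doubling in [19, Theorem 4.4] contains the reciprocal of a spectral gap that vanishes there.

## 6. Conclusions.

The exact displacement structure found in [8] leads to $O(rn^2)$ ops per step. If an error $\varepsilon$ in the norm $\|\cdot\|_\Omega$ is allowed, the whole sequence of iterates is governed by one M-matrix equation of the same type, of order $O(r\log(2\kappa)\log(1/\varepsilon))$. The size $n$ enters only when this equation is formed and when the generators are recovered. For fixed $r$, that part of the cost is $O(n(\log\log(\beta/\varepsilon))^2)$.

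These results are asymptotic, and we report no numerical experiments. The reduction pays off only when $m$ is much smaller than $n$. Theorem 5.1 covers the direct evaluation of the sums and not the FFT-based one. We have not tried to optimize its factor $m^5\beta^3$ or the term $r^3p^7$ in Theorem 4.2.
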